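# Limits of polynomial-time estimates for the condition number of linear-quadratic simple recourse problems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C31, 49K40, 68Q17.

*Key words and phrases.* Stochastic optimization, simple recourse, conditioning, coderivative calculus, hardness of approximation.

**Abstract.** Emich, Henrion and Römisch introduced a condition number for linear-quadratic two-stage stochastic programs and proved an explicit upper estimate $E$ for a simple recourse model. We determine how far estimates for this model can be improved in polynomial time. Under first-stage strict complementarity we give a closed-form interval containing the condition number. Unless P = NP, its worst-case length is optimal for every number of scenarios, all positive rational regularization parameters and all bounds on the norms of the two data matrices. Under the hypotheses of the original estimate, the worst-case overestimate can be reduced from $E$ to $E/2$, and any smaller multiple of $E$ is NP-hard to achieve. The lower bounds follow from a reduction that turns a loss in the coderivative calculus into a hardness gap of essentially the same size.

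## 1 Introduction

Condition numbers of nonsmooth problems are seldom available in closed form, and one usually works with upper estimates obtained from calculus rules. This raises two questions: how much do the rules lose, and how much of the loss can any efficient method recover?

We study these questions for the two-stage problem with simple recourse

$$
\min_{x\in X}\ \Psi(x,p):=\langle c,x\rangle+\frac\sigma2\|x\|^2+N^{-1}\sum_{i=1}^N\Phi(x,\xi^i), \tag{1}
$$

$$
\Phi(x,\xi):=\max_{-q^-\le z\le q^+}\ \langle A\xi+b-Tx,z\rangle-\frac\tau2\|z\|^2 .
$$

Here $X\subseteq\mathbb R^m$ is a nonempty polyhedron, $T\in\mathbb R^{r\times m}$, $A\in\mathbb R^{r\times s}$, and $\sigma,\tau,q_j^\pm$ are positive. The vector $p=(\xi^1,\dots,\xi^N)$ collects the scenarios, and $S(p)$ is the unique solution.

Emich, Henrion and Römisch [5] define the condition number $\kappa$ as the Lipschitz modulus of $S$ at a given $\bar p$. Their coderivative inclusion [5, Corollary 5.1] yields an upper bound, which we call $\kappa^\sharp$. From it they derive [5, Theorem 5.2]

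$$
\kappa\le E:=\frac{\|A\|\Delta}{N\sigma\tau-\|T\|\Delta}, \tag{2}
$$

provided that strict complementarity holds in the first stage, $T$ is surjective and the denominator is positive. The quantity $\Delta$ is recalled in Section 2.

For canonically perturbed convex quadratic programs, an exact point-based formula for the Lipschitz modulus is given in [3]. The closest complexity result is due to Li, Liu and You [10], who show that the global Lipschitz constant of a general parametric quadratic program is APX-hard to compute. For ReLU networks with two hidden layers, no multiplicative approximation of the Lipschitz constant is possible in polynomial time unless P = NP [6, 7]. These results do not identify the accuracy that is attainable for (1), and they do not address the hypotheses of (2).

Our aim is to find that accuracy exactly. Put

$$
\Gamma(a,t):=\frac{a\,t}{2\sqrt{N\sigma\tau\,(\sigma\tau+t^2)}} . \tag{3}
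$$

Assuming only strict complementarity, we prove in Section 3 that

$$
L\le\kappa\le\kappa^\sharp\le L+G,\qquad G\le\Gamma(\|A\|,\|T\|),
$$

where $L$ and $G$ are explicit. Under the hypotheses of (2), we also have $G\le E/2$.

In Section 4 we show that every gap between $\kappa$ and $\kappa^\sharp$ at a rational, strictly complementary instance becomes an NP-hardness gap. In Section 5 we deduce that neither $\Gamma$ nor the constant $1/2$ can be lowered in polynomial time unless P = NP. We also determine the larger optimal error without strict complementarity. Finally, for surjective $A$ and under the hypotheses of (2), we show that the best approximation factor tends to $\pi/2$ as $\|T\|\Delta/(N\sigma\tau)\to0$, again unless P = NP.

Several ideas come from earlier work. For large $\sigma\tau$, our upper estimate reduces to the bound of Combettes and Pesquet [4] for networks with one hidden layer. The use of a positivity test to switch on another part of a network underlies the inapproximability results in [6, 7]. The passage from relaxation gaps to hardness gaps is in the spirit of Raghavendra [12], although our argument is unrelated to his. The factor $\pi/2$ is obtained from the method of [1, 11] and the hardness theorem of [2]; see [13] for related relaxations for networks.

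## 2 Basic Concepts and Notation

Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $u_+=\max\{u,0\}$, denote the rows of $T$ and $A$ by $t_j$ and $a_j$, and put

$$
\lambda:=\sigma\tau,\qquad \mu:=N\sigma\tau .
$$

If $\operatorname{pr}_j$ is the projection onto $[-\tau q_j^-,\tau q_j^+]$, then

$$
\nabla_x\Psi(x,p)=c+\sigma x-\frac1{N\tau}\sum_{i,j}\operatorname{pr}_j\big((A\xi^i+b-Tx)_j\big)\,t_j . \tag{4}
$$

An *instance* consists of the data of (1) and a vector $\bar p$. We put $\bar x:=S(\bar p)$ and

$$
\kappa:=\limsup_{p,p'\to\bar p,\ p\ne p'}\frac{\|S(p)-S(p')\|}{\|p-p'\|}.
$$

**Definition 2.1.** Let $\bar v_{ij}:=(A\bar\xi^i+b-T\bar x)_j$. The pair $(i,j)$ is *free* if $\bar v_{ij}$ lies in the interior of $[-\tau q_j^-,\tau q_j^+]$, *weak* if it is an endpoint, and *strongly active* otherwise. Let $\mathcal I$ be the set of free and weak pairs, and put

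$$
\Delta_i:=\Big(\sum_{j:\,(i,j)\in\mathcal I}\|t_j\|^2\Big)^{1/2},\qquad \Delta:=\sum_{i=1}^N\Delta_i .
$$

**Definition 2.2.** An instance is *strictly complementary* if $-\nabla_x\Psi(\bar x,\bar p)$ lies in the relative interior of the normal cone $N_X(\bar x)$. It is *admissible* if, in addition, $T$ is surjective and $\mu>\|T\|\Delta$.

Strict complementarity means that the multipliers of all active first-stage constraints can be chosen nonzero. It imposes nothing on the second stage. The admissible instances are exactly those covered by (2).

In statements about algorithms, all data are rational and encoded in binary. Then $\bar x$ can be computed exactly in polynomial time by convex quadratic programming [8], and hence so can the classification of the pairs. A real number is called computable in polynomial time if it can be found within $2^{-k}$ in time polynomial in $k$ and the input length. This applies to spectral norms. We use two known hardness results.

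**Proposition 2.1** ([7, Theorem 18]; see also [9]). *Let $g(w)=\sum_l\chi_l\,g_l(w)_+$, where $\chi_l\in\{\pm1\}$ and the $g_l$ are rational linear forms. It is NP-hard to decide whether $g$ takes a positive value.*

**Proposition 2.2** ([2, Theorem 1.3]). *It is NP-hard to approximate $\|F\|_{2\to1}:=\max_{\|x\|\le1}\|Fx\|_1$, for a rational matrix $F$, within any fixed factor smaller than $\sqrt{\pi/2}$.*

## 3 A two-sided estimate for the condition number

Throughout this section the instance is strictly complementary. Let $\Pi$ be the orthogonal projection onto $V:=N_X(\bar x)^\perp$. Put $\chi_{ij}=-1$ if $\bar v_{ij}=\tau q_j^+$, and $\chi_{ij}=1$ otherwise. Define matrices $\mathbf T$ and $\mathbf A$, with rows indexed by $\mathcal I$, by

$$
(\mathbf Ty)_{ij}=\chi_{ij}\langle t_j,\Pi y\rangle,\qquad(\mathbf Ap)_{ij}=\chi_{ij}\langle a_j,\xi^i\rangle .
$$

Let $\varphi:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal I}$ keep the free components and replace each weak component by its positive part. Let $Y(p)$ be the minimizer of the strongly convex function $\mu\|y\|^2+\|\varphi(\mathbf Ap-\mathbf Ty)\|^2$. It is the unique solution of

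$$
\mu y=\mathbf T^\top\varphi(\mathbf Ap-\mathbf Ty). \tag{5}
$$

Let $\mathcal D$ be the set of diagonal matrices with entries $d_k=1$ at free pairs and $d_k\in[0,1]$ at weak pairs. Its centre $D_\circ$ has entries $1$ and $1/2$, respectively. We put

$$
J_D:=(\mu I+\mathbf T^\top D\mathbf T)^{-1}\mathbf T^\top D\mathbf A,\qquad \kappa^\sharp:=\max_{D\in\mathcal D}\|J_D\| . \tag{6}
$$

The Appendix verifies that $\kappa^\sharp$ is the bound delivered by [5, Corollary 5.1].

**Proposition 3.1.** *For all $p,p'$ there is a $D\in\mathcal D$ with*

$$
Y(p)-Y(p')=J_D(p-p'). \tag{7}
$$

*At a weak pair $k$ one may take $d_k=1$ if $(\mathbf Ap-\mathbf TY(p))_k$ and $(\mathbf Ap'-\mathbf TY(p'))_k$ are both positive, and $d_k=0$ if both are negative. Moreover, $S(\bar p+p)=\bar x+Y(p)$ for small $p$, and $\kappa$ is the global Lipschitz constant of $Y$.*

*Proof.* Taking divided differences gives $\varphi(u)-\varphi(u')=D(u-u')$ with $D\in\mathcal D$ as described. Subtracting the two equations (5) yields (7).

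By (4), for small $y\in V$ and small $p$,

$$
N\tau\,\Pi\nabla_x\Psi(\bar x+y,\bar p+p)=\mu y-\mathbf T^\top\varphi(\mathbf Ap-\mathbf Ty).
$$

By (5) and (7), $Y(p)$ lies in $V$ and tends to $0$ with $p$. Thus, for small $p$, the point $\bar x+Y(p)$ is feasible and has the same active constraints as $\bar x$. The negative gradient there lies in $V^\perp=\operatorname{span}N_X(\bar x)$ and is close to a relative interior point of $N_X(\bar x)$. It therefore belongs to this cone, which proves optimality. The last assertion follows because $Y$ is positively homogeneous. □

**Lemma 3.1.** *The maximum in (6) is attained at a vertex of $\mathcal D$. If $\mathbf T,\mathbf A,\mathbf T',\mathbf A'$ have norms at most $R$, then the corresponding matrices (6) satisfy, for every $D\in\mathcal D$,*

$$
\|J_D-J_D'\|\le(R\mu^{-1}+2R^3\mu^{-2})\big(\|\mathbf T-\mathbf T'\|+\|\mathbf A-\mathbf A'\|\big).
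$$

*Proof.* By the Sherman–Morrison formula, raising one entry of $D$ from $0$ to $h$ adds $h/(1+\gamma h)$ times a fixed matrix to $J_D$, for some $\gamma\ge0$. Hence $J_D$ moves monotonically along a segment, and its norm is largest at an endpoint. The estimate follows from the identity $K^{-1}-K'^{-1}=K^{-1}(K'-K)K'^{-1}$, since the inverse in (6) has norm at most $\mu^{-1}$. □

**Theorem 3.1.** *For every strictly complementary instance, $L\le\kappa\le\kappa^\sharp\le L+G$, where*

$$
L:=\frac{\|\mathbf T^\top D_\circ\mathbf A\|}{\mu+\|\mathbf T\|^2},\qquad G:=\frac{\|\mathbf A\|\,\|\mathbf T\|}{2\sqrt{\mu(\mu+\|\mathbf T\|^2)}} .
$$

*Proof.* Put $\nu:=(\mu+\|\mathbf T\|^2)^{-1}$ and let $\|p\|=1$. For some $D\in\mathcal D$ we have $\varphi(\mathbf Ap)-\varphi(\mathbf Ap-\mathbf TY(p))=D\mathbf TY(p)$. By (5),

$$
\mathbf T^\top\varphi(\mathbf Ap)=(\mu I+\mathbf T^\top D\mathbf T)Y(p),
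$$

and this vector has norm at most $\kappa/\nu$. The same holds for $-p$. Since $\varphi(u)-\varphi(-u)=2D_\circ u$, we obtain $L\le\kappa$. The inequality $\kappa\le\kappa^\sharp$ follows from (7).

Now let $D\in\mathcal D$ be arbitrary and suppose that $J_Dp\neq0$. Put

$$
e:=\frac{J_Dp}{\|J_Dp\|},\qquad z:=\mathbf Te,\qquad \omega:=\frac1{\mu+\langle z,Dz\rangle}\in[\nu,\mu^{-1}].
$$

Taking the inner product of $(\mu I+\mathbf T^\top D\mathbf T)J_Dp=\mathbf T^\top D\mathbf Ap$ with $e$ gives

$$
\|J_Dp\|=\omega\langle Dz,\mathbf Ap\rangle\le L+\|\mathbf A\|\,\|(\omega D-\nu D_\circ)z\| . \tag{8}
$$

The square of the $k$th diagonal entry of $\omega D-\nu D_\circ$ is at most $d_k\omega(\omega-\nu)+\nu^2/4$. For weak pairs this follows from $d_k^2\le d_k$. For free pairs it follows from $(\omega-\nu)^2\le\omega(\omega-\nu)$. Since $\omega\langle z,Dz\rangle=1-\mu\omega$, we get

$$
\|(\omega D-\nu D_\circ)z\|^2\le(1-\mu\omega)(\omega-\nu)+\tfrac14\nu^2\|\mathbf T\|^2 .
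$$

As a quadratic function of $\omega$, the first term on the right has maximum $(1-\mu\nu)^2/(4\mu)=\nu^2\|\mathbf T\|^4/(4\mu)$. The right-hand side is therefore at most $\nu\|\mathbf T\|^2/(4\mu)$, and (8) gives $\|J_Dp\|\le L+G$. □

**Corollary 3.1.** *For strictly complementary instances, $L$ and $G$ are computable in polynomial time, and $G\le\Gamma(\|A\|,\|T\|)$. For admissible instances, $G\le E/2$, so that $U:=\min\{L+G,E\}$ satisfies*

$$
\kappa\le U\le\min\{E,\ \kappa+E/2\}.
$$

*Proof.* Computability follows from Section 2. We have $\|\mathbf A\|\le\|A\|$ and

$$
\|\mathbf T\|^2\le\sum_i\min\{\|T\|,\Delta_i\}^2\le\min\{N\|T\|^2,\ \|T\|\Delta,\ \Delta^2\}. \tag{9}
$$

Since $G$ increases with $\|\mathbf T\|$, this gives $G\le\Gamma(\|A\|,\|T\|)$. In the admissible case it also gives $G\le\|A\|\Delta/(2\mu)\le E/2$. □

## 4 Conversion of calculus gaps into hardness gaps

We specify instances by $N,\sigma,\tau$ and a list of *rows* $\ell_j(\xi,x)=\langle a_j,\xi\rangle-\langle t_j,x\rangle$, each labelled free or weak. The associated *conic instance* has

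$$
X=\mathbb R^m,\qquad \bar p=0,\qquad q_j^\pm=1,\qquad b_j=\begin{cases}0&j\text{ free},\\-\tau&j\text{ weak},\end{cases}\qquad c=-\sum_{j\text{ weak}}t_j .
$$

By (4), $\bar x=0$, and each pair $(i,j)$ has the type of row $j$. In particular, $\Delta=N\|T\|_F$. The point $Y(p)$ minimizes

$$
\Theta:=\frac\lambda2\|x\|^2+\frac1{2N}\sum_{i=1}^N\Big(\sum_{j\text{ free}}\ell_j(\xi^i,x)^2+\sum_{j\text{ weak}}\big(\ell_j(\xi^i,x)_+\big)^2\Big). \tag{10}
$$

Surjectivity of $T$ can be arranged by *padding*. For $\eta>0$, replace $T$ by $(T,\eta I)$ and $X$ by $\mathbb R^m\times\mathbb R^r_+$. Choose the new components of $c$ so that the new components of $\nabla_x\Psi(0,0)$ equal $1$. Then $\bar x=0$, strict complementarity holds and $V=\mathbb R^m\times\{0\}$. The matrix $\mathbf T$ only gains zero columns, so $\kappa$ is unchanged.

The reduction below splits each weak row into two. As long as an auxiliary variable $\delta$ vanishes, the split has no effect. When $\delta$ is positive, the split enforces a prescribed matrix $D$. Deciding whether $\delta$ can become positive is NP-hard.

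**Theorem 4.1.** *Fix $\varepsilon>0$ and a rational conic instance with matrices $T_0,A_0$ and condition number $\kappa_0$. Fix $D\in\mathcal D$ whose entries $d_{ij}=d_j$ do not depend on $i$, and let $J_D$ refer to this instance. From a function $g$ as in Proposition 2.1 one can construct in polynomial time an instance with the following properties.*

1. *It has the same $N,\sigma,\tau$, is strictly complementary and has no strongly active pairs. Its matrix $T$ is surjective.*
2. *For some $Q$ with $Q^\top Q=I$, its matrices $T$ and $A$ are within Frobenius distance $\varepsilon$ of $QT_0$ and $QA_0$, extended by zero columns. In particular, $\|T\|$, $\|T\|_F$ and $\|A\|$ differ from their original values by at most $\varepsilon$.*
3. *If $g\le0$ everywhere, then $\kappa\le\kappa_0+2^{-r}\varepsilon$, where $r$ is the number of rows of $T$.*
4. *If $g$ takes a positive value, then $\kappa\ge\|J_D\|-\varepsilon$.*

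*Proof.* Rational points are dense on the unit circle. At the cost of changing $\|J_D\|$ by at most $\varepsilon/2$, we may therefore assume for each weak row that $d_j=\alpha_j^2$, where $\alpha_j,\beta_j$ are positive rationals with $\alpha_j^2+\beta_j^2=1$. Sums over $j$ below run over the weak rows of the given instance.

*Construction.* The new scenarios have the form $(\xi,w)$, where $w$ is the argument of $g$. The new decision is $(x,u,\delta)$ with scalars $u$ and $\delta$. Write

$$
g(w)-\|\xi\|_1=\sum_{l=1}^M\chi_l\,f_l(\xi,w)_+ \tag{11}
$$

with $\chi_l=\pm1$ and linear forms $f_l$. For a small rational $\eta>0$, put

$$
k:=\lambda+\eta^6\sum_j\beta_j^2,\qquad e:=-\eta^3k^{-1}\sum_j\alpha_j\beta_jt_j .
$$

We keep the free rows and replace the weak rows by the following weak rows:

$$
\alpha_j\ell_j+\eta^3\beta_j\delta\quad\text{and}\quad\beta_j\ell_j-\eta^3\alpha_j\delta\qquad(j\text{ weak}), \tag{12}
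$$

$$
\eta\,\big(f_l(\xi,w)-\chi_lu\big)\qquad(l=1,\dots,M), \tag{13}
$$

$$
\eta\,\big(u-\delta-\langle e,x\rangle\big). \tag{14}
$$

Let $Y$ and $\Theta$ refer to this new conic instance, and $Y_0$ to the given one. The required instance is obtained by padding with the same $\eta$. This gives property 1 and does not affect $\kappa$. At $\eta=0$, the rows (13) and (14) vanish, and (12) is an isometric splitting of the old rows. Hence property 2 holds for small $\eta$.

*The case $g\le0$.* Given scenarios $(\xi^i,w^i)$, put $x:=Y_0(\xi^1,\dots,\xi^N)$ and $\delta:=0$, and let $u$ solve

$$
\lambda u=\frac{\eta^2}N\sum_{i,l}\chi_l\big(f_l(\xi^i,w^i)-\chi_lu\big)_+ . \tag{15}
$$

The right-hand side is nonincreasing and $\eta^2M$-Lipschitz in $u$, so there is a unique solution. By (11), its value at $u=0$ is at most $-\eta^2\zeta/N$, where $\zeta:=\sum_i\|\xi^i\|_1$. Using also $\|x\|\le\kappa_0\zeta$, we obtain

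$$
u\le-\frac{\eta^2\zeta}{N(\lambda+\eta^2M)},\qquad|\langle e,x\rangle|\le\frac{\eta^3\kappa_0\zeta}{\lambda}\sum_j\|t_j\| .
$$

We require $\eta^2M\le\lambda$ and $2N\eta\kappa_0\sum_j\|t_j\|\le1$. Then row (14) is nonpositive and contributes nothing to $\nabla\Theta$.

The derivative of $\Theta$ in $u$ vanishes by (15). The derivative in $\delta$ vanishes because

$$
\beta_j(\alpha_j\ell_j)_+-\alpha_j(\beta_j\ell_j)_+=0 .
$$

The derivative in $x$ is the same as in the given instance, because

$$
\alpha_j(\alpha_j\ell_j)_++\beta_j(\beta_j\ell_j)_+=(\ell_j)_+ ,
$$

so it vanishes as well. Thus $Y=(Y_0,u,0)$ everywhere. By monotonicity in (15), $u$ is Lipschitz in the scenarios with constant $\eta^2\lambda^{-1}\sum_l\|f_l\|$. Property 3 follows for small $\eta$.

*The case $g(w^*)>0$.* Let $p^*$ have all scenarios equal to $(0,w^*)$, and put $\vartheta:=\eta^2/(k+\eta^2)\in(0,1)$. The equation

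$$
\big(\lambda+\eta^2(1-\vartheta)\big)u=\eta^2\sum_l\chi_l\big(f_l(0,w^*)-\chi_lu\big)_+
$$

has a solution $u^*>0$, because its right-hand side is continuous, nonincreasing and positive at $0$. Put $\delta^*:=\vartheta u^*$, so that $\eta^2(u^*-\delta^*)=k\delta^*>0$.

At $(0,u^*,\delta^*)$ the free rows vanish. The first rows in (12) and row (14) are positive, and the second rows in (12) are negative. We have $\partial_u\Theta=0$ by the choice of $u^*$, and

$$
\partial_\delta\Theta=k\delta^*-\eta^2(u^*-\delta^*)=0,\qquad
\nabla_x\Theta=-\delta^*\Big(\eta^3\sum_j\alpha_j\beta_jt_j+ke\Big)=0 .
$$

Hence $Y(p^*)=(0,u^*,\delta^*)$.

The signs in (12) persist near $p^*$. By Proposition 3.1, for $p$ near $p^*$ we have $Y(p)-Y(p^*)=J_{D'}(p-p^*)$, where $D'$ equals $1$ on the first rows of (12) and $0$ on the second rows, in every scenario. Since $\alpha_j^2=d_j$, the matrix (6) formed with any such $D'$ and the data for $\eta=0$ is the map

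$$
(\xi^i,w^i)_{i\le N}\mapsto\big(J_D(\xi^1,\dots,\xi^N),0,0\big).
$$

By Lemma 3.1, $J_{D'}$ is within $\varepsilon/2$ of this map for small $\eta$, uniformly in $D'$. Choosing $p-p^*$ along a leading right singular vector of this map gives $\kappa\ge\|J_D\|-\varepsilon/2$, which proves property 4.

Finally, $r$ does not depend on $\eta$. All requirements above are met by $\eta=2^{-K}$ with $K$ polynomial in the encoding length of $g$. □

**Corollary 4.1.** *Fix any rational, strictly complementary instance whose condition number $\kappa_0$ is smaller than its coderivative bound $\kappa_0^\sharp$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $\kappa\le\kappa_0+\varepsilon$ from $\kappa\ge\kappa_0^\sharp-\varepsilon$. This holds among strictly complementary instances with the same $\mu$ and with $\|\mathbf T\|$ and $\|\mathbf A\|$ within $\varepsilon$ of their original values.*

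*Proof.* Consider the conic instance with one scenario, parameters $N\sigma$ and $\tau$, matrices $\mathbf T$ and $\mathbf A$, and the labels of the pairs in $\mathcal I$. It has the same equation (5). Apply Theorem 4.1 to it with a maximizer $D$ in (6). □

## 5 Lower bounds for the error of computable estimates

### 5.1 Optimality of the two-sided estimate

It remains to find instances on which the calculus loses as much as Theorem 3.1 allows.

**Example 5.1.** Let $m=s=1$, and take the four weak rows $\pm(a_1\xi-t_1x)$ and $\pm(a_2\xi+t_2x)$ with positive $a_1,a_2,t_1,t_2$. Then

$$
\|A\|^2=2(a_1^2+a_2^2),\qquad\|T\|^2=\|T\|_F^2=2(t_1^2+t_2^2).
$$

Since $(\ell_+)^2+((-\ell)_+)^2=\ell^2$, the function (10) is quadratic, and

$$
Y(p)=\frac{a_1t_1-a_2t_2}{\lambda+t_1^2+t_2^2}\cdot\frac1N\sum_i\xi^i .
$$

Let $D$ equal $1$ on the first two rows and $0$ on the other two. Then

$$
\kappa_0=\frac{|a_1t_1-a_2t_2|}{\sqrt N(\lambda+t_1^2+t_2^2)},\qquad\|J_D\|=\frac{2a_1t_1}{\sqrt N(\lambda+2t_1^2)} . \tag{16}
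$$

Fix $N\ge1$, positive rationals $\sigma,\tau$, and numbers $a,t>0$. Let $\mathcal C$ be the class of rational instances, of arbitrary dimensions, with these $N,\sigma,\tau$ and with $\|A\|\le a$ and $\|T\|\le t$.

**Theorem 5.1.** *On the strictly complementary instances in $\mathcal C$, the estimate $U=L+G$ satisfies $\kappa\le U\le\kappa+\Gamma(a,t)$. For every $\varepsilon\in(0,\Gamma(a,t)/3)$, it is NP-hard to distinguish*

$$
\kappa\le2^{-r}\varepsilon\qquad\text{from}\qquad\kappa\ge\Gamma(a,t)-\varepsilon
$$

*on these instances, even if $T$ is surjective. In particular, unless P = NP, no polynomial-time estimate $U$ satisfies*

$$
\kappa\le U\le2^r\kappa+\Gamma(a,t)-3\varepsilon
$$

*on all of them.*

*Proof.* The first assertion follows from Theorem 3.1 and Corollary 3.1. In Example 5.1 choose

$$
(t_1,t_2)=\frac t{\sqrt2}(\cos\psi,\sin\psi),\qquad(a_1,a_2)=\frac a{\sqrt2}(\sin\psi,\cos\psi),\qquad\tan\psi=\sqrt{\frac{\lambda+t^2}\lambda},
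$$

with $0<\psi<\pi/2$. Then $\|A\|=a$, $\|T\|=t$, $\kappa_0=0$ and

$$
\|J_D\|=\frac{at\,\sin\psi\cos\psi}{\sqrt N\big((\lambda+t^2)\cos^2\psi+\lambda\sin^2\psi\big)}=\Gamma(a,t).
$$

Approximate these coefficients by rationals so that both norms decrease and $(a_1,a_2)$ remains proportional to $(t_2,t_1)$. This preserves $\kappa_0=0$. Theorem 4.1, with a sufficiently small tolerance, gives the hardness assertion.

An estimate $U$ as in the last assertion would be at most $\Gamma(a,t)-2\varepsilon$ in the first case and at least $\Gamma(a,t)-\varepsilon$ in the second. It would therefore distinguish them. □

The instances used here need not be admissible. The next theorem is restricted to the hypotheses of (2).

**Theorem 5.2.** *Fix $0<\theta_1<\theta_2<1$, and consider admissible instances with $E>0$. The problem of distinguishing $\kappa\le\theta_1E$ from $\kappa\ge\theta_2E$ is*

- *solvable in polynomial time if $\theta_2-\theta_1>1/2$,*
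- *NP-hard if $\theta_2-\theta_1<1/2$.*

*Moreover, unless P = NP, there is no $\theta<1/2$ for which a polynomial-time estimate satisfies $\kappa\le U\le2^r\kappa+\theta E$ on all admissible instances.*

*Proof.* If $\kappa\le\theta_1E$, then $L\le\theta_1E$. If $\kappa\ge\theta_2E$, then $L\ge(\theta_2-\frac12)E$ by Corollary 3.1. Thus an approximation of $L/E$ decides the problem when $\theta_2-\theta_1>1/2$.

For the lower bounds, take $N=1$, $a_1=t_1$ and $a_2=t_2$ in Example 5.1, with rational $t_1\ge t_2$. Put $n:=t_1^2+t_2^2$ and $\gamma:=t_1^2/n$. The possible values of $\gamma$ are dense in $[\frac12,1)$. For $\lambda>2n$, the expression in (2) equals $E_0=2n/(\lambda-2n)$. By (16),

$$
\frac{\kappa_0}{E_0}\to\gamma-\frac12,\qquad\frac{\|J_D\|}{E_0}\to\gamma\qquad(\lambda\to\infty).
$$

If $\theta_2-\theta_1<1/2$, choose $\gamma$ with $\max\{\theta_2,\frac12\}<\gamma<\min\{1,\theta_1+\frac12\}$. Then fix a rational $\lambda$ so large that $\kappa_0<\theta_1E_0$ and $\|J_D\|>\theta_2E_0$. The instances produced by Theorem 4.1 have $\Delta=\|T\|_F$. For a small tolerance they are admissible, and their value $E$ is arbitrarily close to $E_0$. This proves NP-hardness.

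For the last assertion take $t_1=t_2$, so that $\kappa_0=0$, and fix $\lambda$ with $\|J_D\|>\theta E_0$. In the two cases of Theorem 4.1 we would have $U\le\varepsilon+\theta E$ and $U\ge\|J_D\|-\varepsilon$, respectively. These ranges are separated for small $\varepsilon$. □

The estimate (2) can exceed the condition number by the whole of $E$, as the padded example with $t_1=t_2$ shows. Unless P = NP, its worst-case error can therefore be improved by exactly a factor of two.

The difficulty comes entirely from weak pairs: if there are none, then $\kappa=\|J_I\|$. The coincidence of the scenarios in the hard instances is immaterial, since a zero column in $A$ allows one to make them distinct.

### 5.2 The case without strict complementarity

Theorem 3.1 uses only one of the three hypotheses of (2). We now show that this one is essential. Put

$$
\Lambda(a,t):=\frac a{\sqrt N}\max_{0\le\theta\le t}\frac\theta{\lambda+\theta^2}.
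$$

The maximum is attained at $\theta=\min\{t,\sqrt\lambda\}$, and $\Lambda(a,t)>\Gamma(a,t)$. The upper bound in the next theorem is a routine consequence of monotonicity. The point is that no smaller value can be certified efficiently, even for instances with $\kappa=0$.

**Theorem 5.3.** *Every instance in $\mathcal C$ satisfies $\kappa\le\Lambda(a,t)$. If strict complementarity is not required, then for every $\varepsilon\in(0,\Lambda(a,t))$ it is NP-hard on $\mathcal C$ to distinguish $\kappa=0$ from $\kappa\ge\Lambda(a,t)-\varepsilon$.*

*Proof.* Let $y=S(p)-S(p')\neq0$. Monotonicity of $N_X$ and (4) give numbers $d_{ij}\in[0,1]$ with

$$
\mu\|y\|^2+\sum_{i,j}d_{ij}\langle t_j,y\rangle^2\le\sum_{i,j}d_{ij}\langle t_j,y\rangle\langle a_j,\xi^i-\xi'^{\,i}\rangle .
$$

The sum on the left equals $N\theta^2\|y\|^2$ for some $\theta\in[0,t]$. By the Cauchy–Schwarz inequality, the right-hand side is at most $\sqrt N\theta a\|y\|\|p-p'\|$. This proves the upper bound.

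Choose rationals $a_0\in(0,a)$ and $t_0\in(0,t)$ with

$$
\frac{a_0t_0}{\sqrt N(\lambda+t_0^2)}\ge\Lambda(a,t)-\varepsilon .
$$

Given $g$, form the conic instance with scalar $\xi$ and $x$, the free row $a_0\xi-t_0x$ and the weak rows (13). Replace its feasible set by the cone

$$
X:=\{(x,u)\mid a_0t_0|x|\le\eta^2u\}.
$$

For a small $\eta$ of polynomial encoding length, this instance belongs to $\mathcal C$. Near the origin, $\tau\Psi$ and $\Theta$ differ by a function of the scenarios only. So, for small $p$, the point $S(p)$ is the minimizer of $\Theta$ over $X$. This minimizer is positively homogeneous in $p$, and hence $\kappa$ is its global Lipschitz constant.

Suppose that $g\le0$. By (11), the derivative of $\Theta$ at $(0,0)$ in a direction $(x,u)\in X$ is at least

$$
\big(\eta^2u-a_0t_0|x|\big)\,N^{-1}\sum_i|\xi^i|\ge0 .
$$

The minimizer is therefore always $0$, and $\kappa=0$.

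Suppose that $g(w^*)>0$. The unconstrained minimizer of $\Theta$ is given by (15) and

$$
x=\frac{a_0t_0}{\lambda+t_0^2}\,N^{-1}\sum_i\xi^i .
$$

When all scenarios equal $(0,w^*)$, it has $x=0$ and $u>0$, so it lies in the interior of $X$. It is then also the constrained minimizer for nearby scenarios, and $\kappa\ge\Lambda(a,t)-\varepsilon$. □

### 5.3 The case of a surjective matrix $A$

Theorem 5.2 excludes constant-factor approximation on admissible instances. The situation changes if every component of the right-hand side can be perturbed independently.

**Theorem 5.4.** *For strictly complementary instances with surjective $A$ we have $\kappa=\kappa^\sharp$. For every $\varepsilon>0$, this number can be approximated in polynomial time within the factor*

$$
\frac\pi2\Big(1+\frac{\|T\|\Delta}\mu\Big)+\varepsilon .
$$

*For every $\rho\in(0,1)$, approximation within a fixed factor smaller than $\pi/2$ is NP-hard, even for admissible instances with surjective $A$ and $\|T\|\Delta\le\rho\mu$.*

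*Proof.* Let $D$ be a vertex of $\mathcal D$. Put $z_k:=2d_k-1$ and $y:=\mu^{-1}\mathbf T^\top\varphi(z)$. Since $\mathbf A$ is surjective, there is a $p$ with $\mathbf Ap=z+\mathbf Ty$. Then $Y(p)=y$, and by Proposition 3.1 the derivative of $Y$ at $p$ is $J_D$. Lemma 3.1 gives $\kappa=\kappa^\sharp$. Consequently,

$$
\frac{H}{\mu+\|\mathbf T\|^2}\le\kappa\le\frac H\mu,\qquad H:=\max_{D\in\mathcal D}\|\mathbf T^\top D\mathbf A\| . \tag{17}
$$

Write $\alpha=\mathbf Tx$ and $\beta=\mathbf Ap$. Maximizing first over $D$ and the sign of $p$ shows that

$$
H=\max_{\|x\|,\|p\|\le1}\ \Big\{|\langle\alpha,D_\circ\beta\rangle|+\frac12\sum_{k\text{ weak}}|\alpha_k\beta_k|\Big\}. \tag{18}
$$

Following [1, 11], let $H'$ be the maximum of

$$
\mathbb E\langle\alpha,D_\circ\beta\rangle+\frac12\sum_{k\text{ weak}}\big(\mathbb E\alpha_k^2\;\mathbb E\beta_k^2\big)^{1/2}
$$

over centred Gaussian vectors $(x,p)$ with $\mathbb E\|x\|^2\le1$ and $\mathbb E\|p\|^2\le1$. This is a semidefinite program in the covariance matrix with a bounded, full-dimensional feasible set. Thus $H'$ is computable in polynomial time.

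Covariances of rank one give $H\le H'$. Jointly Gaussian standard variables with correlation $h$ have expected absolute product

$$
\frac2\pi\big(\sqrt{1-h^2}+h\arcsin h\big)\ge\frac2\pi .
$$

Together with (18) and $\mathbb E(\|x\|\|p\|)\le1$, this gives $H'\le\frac\pi2H$. The number $H$ is either zero or at least $2^{-K}$, with $K$ polynomial in the input length, so relative accuracy is available too. The asserted factor follows from (17) and (9).

For hardness, let $F\ne0$ have rows $F_j$. Take $N=\tau=1$ and the weak rows

$$
\langle F_l,\xi\rangle\pm\langle F_j,x\rangle\qquad\text{for all }j,l\text{ and both signs}.
$$

Here $\mathbf T^\top D_\circ\mathbf A=0$, so (18) gives $H=\|F\|_{2\to1}^2$. Replace $A$ by $(A,\eta I)$ and pad the instance. Both matrices become surjective, and $H$ changes by at most $\eta\|T\|$.

Choose a rational $\sigma\ge\|T\|_F^2/\rho'$, where $0<\rho'\le\rho$. The instance is admissible, and $\|T\|\Delta\le\rho'\mu$. By (17), small $\eta$ and $\rho'$ of polynomial encoding length make $\mu\kappa$ equal to $\|F\|_{2\to1}^2$ up to any prescribed constant relative error. Proposition 2.2 completes the proof. □

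For admissible instances with surjective $A$, the best factor thus lies between $\pi/2$ and $\pi$ unless P = NP, and it tends to $\pi/2$ as $\|T\|\Delta/\mu\to0$. We have not determined it for a fixed positive bound on this ratio.

## Appendix

**Identification of $\kappa^\sharp$ with the coderivative bound.** The bound obtained from [5, (19) and Corollary 5.1] is the supremum of $\|p^*\|$ over $\|x^*\|\le1$ and all solutions of the system [5, (25)]. For simple recourse, its equations read

$$
N^{-1}T^\top\sum_iz_i^*=\sigma v^*+x^*+u^*,\qquad p_i^*=N^{-1}A^\top z_i^* .
$$

Under strict complementarity, the first-stage condition in that system says that $v^*\in V$ and $u^*\in V^\perp$. By [5, Proposition 4.3], the second-stage conditions are separate conditions on the components $z^*_{ij}$. They imply $z^*_{ij}=0$ at strongly active pairs and

$$
\tau z^*_{ij}=-d_{ij}\langle t_j,v^*\rangle\qquad((i,j)\in\mathcal I)
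$$

for some $D\in\mathcal D$. Conversely, every vertex $D$ of $\mathcal D$ satisfies these conditions, for every $v^*$.

Applying $\Pi$ to the first equation gives

$$
v^*=-N\tau(\mu I+\mathbf T^\top D\mathbf T)^{-1}\Pi x^*,
$$

and the component of that equation in $V^\perp$ only determines $u^*$. The second equation becomes $p^*=J_D^\top\Pi x^*=J_D^\top x^*$. The supremum therefore lies between the maximum of $\|J_D\|$ over the vertices of $\mathcal D$ and its maximum over $\mathcal D$. By Lemma 3.1, both equal $\kappa^\sharp$.
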